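\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Regret}{Regret}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{User Diversity Revisited:\\
A Short Proof of Bounded Regret in Personalized Alignment}
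\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Personalized alignment learns from preference data which response is best for
each user. For compact reward classes with a uniform margin, \citet{kangB} proved
that greedy learning has bounded regret under a user-diversity condition, and that
regret is at least logarithmic when the condition fails. We give a short,
self-contained proof of both statements. It rests on one observation: the
assumptions make every best response an \emph{atom} of the reference policy, so
the recommendations of two disagreeing models meet on the same slate with
probability bounded away from zero. This event yields an explicit loss gap, and
Markov's inequality finishes the argument. The same event shows that the diversity
condition always holds under the standing assumptions. Our regret bound has
smaller constants than the original, and a variant of it avoids a factor
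exponential in the slate size.
\end{abstract}

\section{Introduction}

Two people who send a language model the same prompt need not want the same
answer. A common way to serve both is to learn one representation of responses for
the whole population, together with a linear head for each user
\citep{bose,shenfeld}. The basic statistical question is how much reward is lost
before such a model recommends the right response to everyone.

\citet{kangB} answers this question for compact classes with a uniform margin.
Under a condition called decision-relevant user diversity, greedy empirical risk
minimization (ERM) has bounded cumulative regret, with an explicit constant
(Theorem~4.4 there). If the condition fails, every admissible learner has at least
logarithmic regret (Theorem~4.5 there). The proof compares three moduli of
separation and treats near and far alternatives separately.

The shortest earlier route to the upper bound that we know is to regard the user
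as part of the context and apply the non-personalized theorem of
\citet[Theorem~4]{kangA}. That proof has two substantial parts. The first shows
that zero excess loss determines the entire reward function on the reference
support, and extracts a loss gap by continuity and compactness. The second bounds
the deviation between empirical and conditional risk uniformly over the class.

This paper replaces both parts. A continuous reward that beats all other actions
by a margin has an isolated maximizer, and an isolated point of a support has
positive mass. So if two models disagree, a random slate sometimes begins with
their two recommendations. We call this event a \emph{duel}. On a duel the models
predict opposite preferences, which gives the loss gap directly and with a
formula. To exclude wrong models it then suffices to bound one lower tail for each
ball of a cover, in the manner of \citet{wald} and \citet{chernoff}. Duels also
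bound the diversity modulus from below. The hypothesis of the upper bound is
therefore redundant, and that of the lower bound is never met. Beyond basic
probability and topology we use only Pinsker's inequality.

Sections~\ref{sec:setup} and~\ref{sec:framework} recall the model and assumptions
of \citet{kangB}. Section~\ref{sec:online} states the online results, and
Section~\ref{sec:offline} their offline counterpart.
Appendix~\ref{app:related} discusses earlier work and what we borrow from it. The
complete proof of the main theorem is in Appendices~\ref{app:technical}
and~\ref{app:main}.

\section{Setup}\label{sec:setup}

\subsection{Interaction model}

Each round brings an independent pair $Z=(X,I)\sim d_0\times\rho$, where $X$ is a
context and $I\in\{1,\dots,U\}$ is a user. We write $z=(x,i)$ for a value of $Z$.
Actions lie in a separable metric space $\cA$. The reference policy
$\pi_0(\cdot\mid x)$ has topological support $\cA_0(x)$. By separability
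$\cA_0(x)$ has full mass, so each of its nonempty relatively open subsets has
positive mass.

\subsection{Scores and preference feedback}

\paragraph{Personalized scores.}
Fix an embedding $\psi(x,a)\in\R^d$ and maps $h_\theta:\R^d\to\R^J$ for
$\theta\in\Theta$. A parameter $p$ in the class $\cP$ consists of an index
$\theta_p$ and heads $\lambda_{1,p},\dots,\lambda_{U,p}\in\R^J$. Its centered
representation and its score are
\[
\phi_p(x,a)=h_{\theta_p}(\psi(x,a))
 -\int h_{\theta_p}(\psi(x,b))\,\pi_0(db\mid x),
\qquad
R_p(z,a)=\langle\lambda_{i,p},\phi_p(x,a)\rangle .
\]
Let $\cF=\{R_p:p\in\cP\}$. For a score or a representation, $\|\cdot\|$ is the
supremum of its absolute value or Euclidean length over all $z$ and
$a\in\cA_0(x)$.

\paragraph{Feedback.}
Given a slate $\mathbf a=(a_1,\dots,a_K)$ with $K\ge2$, a score $R$ defines the
multinomial logit law
\[
P_R(y\mid z,\mathbf a)=\frac{e^{R(z,a_y)}}{\sum_{k=1}^K e^{R(z,a_k)}},
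\qquad y=1,\dots,K .
\]
When the truth is $p$, the user's choice $Y$ is drawn from $P_{R_p}$.

\section{Decision framework}\label{sec:framework}

\subsection{Temperature-zero regret}

A score $R$ recommends an action $a_R(z)\in\arg\max_{a\in\cA_0(x)}R(z,a)$, and we
put $a_p=a_{R_p}$. As in \citet{kangB}, these selectors and all ERM choices are
taken to be measurable. The one-step regret of $R$, and the cumulative regret of a
learner with estimates $\widehat R_0,\widehat R_1,\dots$, are
\[
\cG_p(R)=\EE\bigl[R_p(Z,a_p(Z))-R_p(Z,a_R(Z))\bigr],
\qquad
\Regret_p(T)=\sum_{t=0}^{T-1}\EE_p\bigl[\cG_p(\widehat R_t)\bigr].
\]

\subsection{Regularity conditions}

\begin{enumerate}[label=(C\arabic*),leftmargin=3em]
\item\label{C1} \textbf{Compactness and continuity.}
The class $\cP$ is a nonempty closed subset of $\Theta\times\Xi$, where $\Theta$
and $\Xi\subset\R^{J\times U}$ are compact. On the reference support $\psi$ takes
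values in a compact set $\Omega$, and $h_\theta(w)$ is jointly continuous on
$\Theta\times\Omega$. For each $p$ and almost every $z$, the function
$R_p(z,\cdot)$ is continuous on $\cA_0(x)$.
\item\label{C2} \textbf{Margin.}
There is $\Delta>0$ such that, for each $p$ and almost every $z$,
\[
R_p(z,a)\le R_p(z,a_p(z))-\Delta
\qquad\text{for all }a\in\cA_0(x)\setminus\{a_p(z)\}.
\]
\end{enumerate}

Since $\Omega$ is compact, $\theta\mapsto h_\theta$ is continuous in the supremum
norm on $\Omega$. Centering at most doubles that norm, so $\phi_p$ and $R_p$ are
$\|\cdot\|$-continuous in $p$. Hence $\cF$ is compact, and the constants
\[
B=\max_p\|R_p\|,\qquad M=\max_p\|\phi_p\|,\qquad
\Delta_{\max}=2B,\qquad L=\log K+2B
\]
are finite. Every one-step regret lies in $[0,\Delta_{\max}]$. For $\gamma>0$, let
$N_\gamma$ be the covering number of $\cF$ at radius $\gamma/32$, and let
$c_\gamma=\gamma^2/(128L^2)$.

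\subsection{Reference-slate loss}

The loss of $R$ on an observation $(Z,\mathbf A,Y)$ is
$\ell(R)=-\log P_R(Y\mid Z,\mathbf A)$. For $R,S\in\cF$ and slates in the
reference support,
\begin{equation}\label{eq:loss}
0\le\ell(R)\le L,\qquad
|\ell(R)-\ell(S)|\le2\max_k|R(Z,A_k)-S(Z,A_k)|\le2\|R-S\|.
\end{equation}
Indeed, $P_R\ge e^{-2B}/K$, and moving each score by at most $c$ changes the
numerator and the denominator of $P_R$ by factors in $[e^{-c},e^c]$. By the
definition of relative entropy,
\begin{equation}\label{eq:kl}
\EE_p[\ell(R_q)-\ell(R_p)\mid Z,\mathbf A]=D_{p,q}
\coloneqq\KL\bigl(P_{R_p}(\cdot\mid Z,\mathbf A)\,\big\|\,
P_{R_q}(\cdot\mid Z,\mathbf A)\bigr)\ge0 .
\end{equation}
We write $\PP_0$ and $\EE_0$ for the reference law, under which
$\mathbf A\sim\pi_0(\cdot\mid X)^{\otimes K}$ given $Z$. The population loss
$\cL_p(R)$ is the mean of $\ell(R)$ with reference slates and truth $p$. Thus
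$\cL_p(R_q)-\cL_p(R_p)=\EE_0D_{p,q}$.

\section{Online alignment}\label{sec:online}

\subsection{Greedy learning}

Fix $\eta>0$ and start from $\widehat R_0\equiv0$. In round $t\ge1$ the greedy
learner sees $Z_t$, draws the $K$ actions of its slate independently from
\[
\pi_t(da\mid z)\propto e^{\eta\widehat R_{t-1}(z,a)}\,\pi_0(da\mid x),
\]
and observes the user's choice. With $\ell_s$ the loss on round $s$, it then fits
$\widehat R_t\in\arg\min_{R\in\cF}\sum_{s\le t}\ell_s(R)$. A minimizer exists
almost surely by \eqref{eq:loss} and compactness. Let $\cH_t$ be the history
through round $t$. The tilting weight and its normalizer both lie in
$[e^{-\eta B},e^{\eta B}]$, so
\begin{equation}\label{eq:tilt}
\beta^{-1}\le\frac{d\pi_t}{d\pi_0}\le\beta,
\qquad\beta\coloneqq e^{2\eta B}.
\end{equation}
More generally, a learner is \emph{admissible} if it draws its slate entries
independently from a history-dependent policy satisfying \eqref{eq:tilt}.

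\subsection{Duels and user diversity}

The \emph{duel} between $p$ and $q$ is the event
\[
E_{p,q}=\{A_1=a_p(Z),\ A_2=a_q(Z),\ A_1\ne A_2\}.
\]
The following lemma contains everything we need to know about the class.

\begin{lemma}[Disagreeing models meet in duels]\label{lem:duel}
Under \ref{C1}--\ref{C2} there is $\delta>0$, independent of $K$, such that
whenever $p,q\in\cP$ and $\cG_p(R_q)>0$:
\begin{enumerate}[label=(\roman*)]
\item $\PP_0(E_{p,q})\ge\delta$;
\item $D_{p,q}\ge\kappa\coloneqq2(1-e^{-\Delta})^2/K^2$ almost surely on
$E_{p,q}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch]
Best responses are atoms, so a duel has positive probability. Only finitely many
selectors occur, so this probability has a positive minimum. On a duel each model
favors its own recommendation. The details are in Appendix~\ref{app:main}.
\end{proof}

On a duel the selectors differ, which costs at least $\Delta$ in reward. The lemma
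therefore gives
\begin{equation}\label{eq:gaps}
\cG_p(R_q)>0\quad\Longrightarrow\quad
\cG_p(R_q)\ge\delta\Delta
\quad\text{and}\quad
\cL_p(R_q)-\cL_p(R_p)\ge\delta\kappa .
\end{equation}
This supplies the two constants in terms of which \citet{kangB} states the
theorem. An \emph{isolation constant} is a number $\varepsilon_{\rm iso}>0$ such
that no $\cG_p(R_q)$ lies in $(0,\varepsilon_{\rm iso})$. A \emph{witness at
scale} $\varepsilon>0$ is a positive lower bound for $\cL_p(R_q)-\cL_p(R_p)$ over
the pairs with $\cG_p(R_q)\ge\varepsilon$. Both exist by \eqref{eq:gaps}, and our
results hold for every choice of them.

\begin{definition}[Decision-relevant user diversity; \citealp{kangB}]
Let $G_p=\EE[\lambda_{I,p}\lambda_{I,p}^\top]$ and $g_{q|p}=\phi_q-\phi_p$. Define
\[
\mathfrak d(r;\varepsilon)
=\inf\ \EE_0\bigl[g_{q|p}(X,A_1)^\top G_p\,g_{q|p}(X,A_1)\bigr],
\]
where the infimum runs over $p,q\in\cP$ with
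$\max_i\|\lambda_{i,q}-\lambda_{i,p}\|_2\le r$ and $\cG_p(R_q)\ge\varepsilon$, and
$\inf\emptyset=+\infty$. The class has \emph{decision-relevant user diversity} if
$\liminf_{r\downarrow0}\mathfrak d(r;\varepsilon_{\rm iso})>0$.
\end{definition}

\subsection{Main bounded-regret result}

\begin{theorem}[Bounded regret of the greedy learner]\label{thm:main}
Suppose \ref{C1}--\ref{C2} hold. Let $\gamma_0$ be any witness at scale
$\varepsilon_{\rm iso}$, and put $\gamma=\beta^{-K}\gamma_0$. Then the greedy
learner satisfies
\begin{equation}\label{eq:main}
\sup_{p\in\cP}\,\sup_{T\ge1}\Regret_p(T)
\le\Delta_{\max}\Bigl(1+\frac{1+\log N_\gamma}{24\,c_\gamma}\Bigr)<\infty .
\end{equation}
The same bound holds with $\gamma=\beta^{-2}\delta\kappa$.
\end{theorem}

\begin{proof}[Proof sketch]
By \eqref{eq:tilt}, a score with positive regret has conditional expected excess
loss at least $\gamma$ in every round. The chance that any such score is the ERM
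at time $t$ is then at most $N_\gamma e^{-24c_\gamma t}$, and we sum over $t$. The
full proof is in Appendix~\ref{app:main}.
\end{proof}

Since $(1+\log N)/24\le\log(2N)$ for $N\ge1$, the bound \eqref{eq:main} is at most
\[
\Delta_{\max}\Bigl(1+\Bigl\lceil\frac{\log(2N_\gamma)}{c_\gamma}\Bigr\rceil
+\frac1{e^{c_\gamma}-1}\Bigr).
\]
This is the bound of \citet[Theorem~4.4]{kangB}, with the same $\gamma$,
$N_\gamma$ and $c_\gamma$. We did not assume diversity, and the next result
explains why there was no need to.

\begin{theorem}[User diversity is automatic]\label{thm:div}
Under \ref{C1}--\ref{C2}, for all $r,\varepsilon>0$ with $Mr\le\Delta$,
\[
\mathfrak d(r;\varepsilon)\ge\delta(\Delta-Mr)^2 .
\]
In particular, every such class has decision-relevant user diversity.
\end{theorem}

\begin{proof}[Proof sketch]
On a duel the two scores rank $A_1$ and $A_2$ in opposite orders. If the heads are
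close, the reversal must come from the representation, and the current user's own
head detects it. See Appendix~\ref{app:main}.
\end{proof}

Theorem~4.5 of \citet{kangB} says that if \ref{C1}--\ref{C2} hold and diversity
fails, then for large $T$ every admissible learner has
\begin{equation}\label{eq:lower}
\sup_{p\in\cP}\Regret_p(T)\ge
\frac{\Delta\,\varepsilon_{\rm iso}}{8\Delta_{\max}}\log T .
\end{equation}
Theorem~\ref{thm:div} proves this statement, because no class satisfies its
hypotheses. Diversity can fail if continuity in the action is dropped from
\ref{C1}. For completeness, Appendix~\ref{app:lower} proves a lower bound in that
larger setting. It is linear in $T$ and gives \eqref{eq:lower} without appeal to
Theorem~\ref{thm:div}.

\begin{remark}[Slate size]
If some pair has positive regret then $\gamma_0\le L$, so the choice
$\gamma=\beta^{-K}\gamma_0$ gives $1/c_\gamma\ge128\beta^{2K}$. A duel involves
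only two entries of the slate. For a fixed class and fixed $\eta$, the choice
$\gamma=\beta^{-2}\delta\kappa$ gives $1/c_\gamma=O(K^4\log^2K)$ and a covering
radius of order $K^{-2}$. The regret is thus polynomial in $K$ whenever the metric
entropy of $\cF$ grows at most polynomially in the inverse radius.
\end{remark}

\section{Offline alignment}\label{sec:offline}

Now let $\widehat R_n$ be the ERM over $\cF$ on $n\ge1$ independent observations
with reference slates. The same argument gives Theorem~5.1 and Corollary~5.2 of
\citet{kangB}, with a larger exponent.

\begin{theorem}[Logarithmic accuracy complexity]\label{thm:offline}
Suppose \ref{C1}--\ref{C2} hold, and let $\gamma$ be any witness at a scale
$\varepsilon_0>0$. For every $p\in\cP$,
\[
\PP_p\bigl(\cG_p(\widehat R_n)\ge\varepsilon_0\bigr)\le N_\gamma e^{-24c_\gamma n}.
\]
If $\varepsilon_0=\varepsilon_{\rm iso}$, then
$\EE_p[\cG_p(\widehat R_n)]\le\Delta_{\max}N_\gamma e^{-24c_\gamma n}$. Hence
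$O(\log(1/\varepsilon))$ observations suffice for expected regret at most
$\varepsilon$.
\end{theorem}

\noindent\emph{The proof is in Appendix~\ref{app:offline}.}

\section{Conclusion}

Under compactness, continuity and a margin, a greedy learner keeps offering the
recommendation of each wrong model next to the right one, and the user's choices
eliminate the wrong model exponentially fast. Theorem~\ref{thm:main} uses nothing
about the heads beyond compactness of the score class, and the diversity condition
holds even when all users are identical. Within this framework, variety among
users can affect the size of the regret, but not whether it is bounded.

\appendix

\section{Related works}\label{app:related}

\paragraph{Greedy alignment.}
\citet{wu} identified the likelihood-ratio bound \eqref{eq:tilt} as the reason
greedy sampling works under KL regularization. The closest work to ours is
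\citet{kangA}, which proves bounded temperature-zero regret without
personalization. We take two ideas from it: a compact class with a margin has
finitely many selectors, and a loss gap passes from reference slates to tilted
slates at the price $\beta^{-K}$.

\paragraph{Personalized alignment.}
Shared representations with user-specific heads appear in \citet{bose} and
\citet{shenfeld}. The framework, the diversity modulus and the theorems reproved
here are due to \citet{kangB}, as is the decomposition \eqref{eq:split} below.
That diversity is automatic can also be deduced by combining Lemma~F.1 and
Theorem~E.14 of that paper, although the conclusion is not drawn there.

\paragraph{Likelihood methods and margins.}
Lemma~\ref{lem:erm} is classical in method. It combines the finite cover of
\citet{wald} with the exponential moment bound of \citet{chernoff}, applied one
round at a time as in \citet{azuma}. Exponential rates under a hard margin are
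familiar in classification \citep{koltchinskii,audibert}.
Appendix~\ref{app:lower} uses Le Cam's two-point method
\citep[Chapter~2]{tsybakov}, as does \citet{kangB}.

\paragraph{Learning without explicit exploration.}
Conditions for the success of greedy learning are known for contextual bandits
\citep{bastani}, structured bandits \citep{slivkins} and partial monitoring
\citep{karajgikar}. In those settings a greedy policy may stop collecting the data
that would refute it. Here \eqref{eq:tilt} prevents this. The word ``duel'' is
borrowed from \citet{yue}.

\paragraph{Summary of the simplification.}
To our knowledge, the atom observation and its use through duels are new in this
setting, as are the resulting explicit gaps and the improved dependence on $K$.
The table compares the arguments. Numbers refer to \citet{kangB}. The steps in the
first two rows are needed also on the shorter route through \citet{kangA}.

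\begin{center}\small
\begin{tabular}{p{0.13\textwidth}p{0.46\textwidth}p{0.31\textwidth}}
\toprule
Step & Earlier proofs & This proof\\
\midrule
Loss gap & Continuity of regret and risk (E.3); extension of almost-sure equality
to the support (E.4); identification of the score (E.5); minimization over a
compact set of pairs (E.6, F.1)
& Best responses are atoms; Pinsker's inequality on a duel\\\addlinespace
ERM & Two-sided uniform martingale deviation (D.9); comparison of empirical and
conditional risks (E.11)
& Markov's inequality for one loss difference per ball\\\addlinespace
Diversity & Curvature bounds (D.6, D.8); comparison of three moduli (E.7--E.9);
two-instance testing (E.12, E.13)
& One inequality on a duel\\
\bottomrule
\end{tabular}
\end{center}

\section{A technical lemma}\label{app:technical}

The next lemma applies to both the online and the offline ERM.

\begin{lemma}[ERM avoids scores with a loss gap]\label{lem:erm}
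Fix a truth $p$, a set $\cB\subseteq\cF$ and $\gamma>0$. Put
$\xi_s(S)=\ell_s(S)-\ell_s(R_p)$. Suppose that
$\EE_p[\xi_s(S)\mid\cH_{s-1}]\ge\gamma$ almost surely for each $S\in\cB$ and
$s\ge1$. Then
\[
\PP_p(\widehat R_t\in\cB)\le N_\gamma e^{-24c_\gamma t}
\qquad\text{for all }t\ge1 .
\]
\end{lemma}

\begin{proof}
We may assume $\cB\ne\emptyset$. By \eqref{eq:loss}, $|\xi_s|\le L$, and so
$\gamma\le L$. Cover $\cF$ by $N_\gamma$ balls of radius $\gamma/32$, and choose
one point of $\cB$ in each ball that meets $\cB$. If $\widehat R_t\in\cB$, some
chosen point $S$ is within $\gamma/16$ of $\widehat R_t$. Since
$\sum_{s\le t}\xi_s(\widehat R_t)\le0$, the Lipschitz bound in \eqref{eq:loss}
gives $\sum_{s\le t}\xi_s(S)\le\gamma t/8$.

Fix a chosen point $S$ and let $\alpha=\gamma/(2L^2)$, so that
$|\alpha\xi_s|\le1/2$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ yields
\[
\EE_p\bigl[e^{-\alpha\xi_s(S)}\mid\cH_{s-1}\bigr]
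\le1-\alpha\gamma+\alpha^2L^2\le e^{-\alpha\gamma/2}.
\]
By Markov's inequality and successive conditioning,
\[
\PP_p\Bigl(\sum_{s\le t}\xi_s(S)\le\frac{\gamma t}8\Bigr)
\le e^{\alpha\gamma t/8}\,e^{-\alpha\gamma t/2}
=e^{-3\gamma^2t/(16L^2)}=e^{-24c_\gamma t}.
\]
A union bound over the chosen points finishes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:online}}

We use Pinsker's inequality: $\KL(u\|v)\ge\frac12\|u-v\|_1^2$ for any probability
measures $u$ and $v$ \citep[Lemma~2.5]{tsybakov}.

\subsection{Proofs of the main results}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:duel}]
(i) For almost every $z$, the set
\[
\{a\in\cA_0(x):R_p(z,a)>R_p(z,a_p(z))-\Delta\}
\]
is relatively open by \ref{C1} and equals $\{a_p(z)\}$ by \ref{C2}. Its mass
$w_p(z)=\pi_0(\{a_p(z)\}\mid x)$ is therefore positive. If $\cG_p(R_q)>0$, then
$a_p(Z)\ne a_q(Z)$ with positive probability, and so
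\[
\PP_0(E_{p,q})=\EE\bigl[w_p(Z)\,w_q(Z)\,\mathbf 1\{a_p(Z)\ne a_q(Z)\}\bigr]>0 .
\]
This expression does not involve $K$.

For almost every $z$ with $a_p(z)\ne a_q(z)$, adding the margin inequalities of
$p$ and $q$ gives
\begin{equation}\label{eq:reversal}
(R_q-R_p)(z,a_q(z))-(R_q-R_p)(z,a_p(z))\ge2\Delta .
\end{equation}
Thus $\|R_q-R_p\|<\Delta$ forces $a_p=a_q$ almost everywhere. As $\cF$ is compact,
there are finitely many selectors up to null sets, and $\PP_0(E_{p,q})$ takes
finitely many values. Let $\delta$ be the least positive one, or $1$ if there is
none.

(ii) On $E_{p,q}$, let $u$ and $v$ be the choice probabilities under $p$ and $q$.
The first entry of the slate is optimal for $p$ and the second is not, so
$u_1\ge1/K$ and $u_2\le e^{-\Delta}u_1$. Likewise $v_2\ge1/K$ and
$v_1\le e^{-\Delta}v_2$. Hence
\[
\|u-v\|_1\ge(u_1-u_2)+(v_2-v_1)\ge2(1-e^{-\Delta})/K ,
\]
and Pinsker's inequality gives $D_{p,q}\ge\kappa$.
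\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $p$, let $\cB=\{S\in\cF:\cG_p(S)>0\}$, and take $R_q\in\cB$. By
\eqref{eq:tilt}, given $\cH_{s-1}$, the law of $Z_s$ and the first $k$ slate
entries has density at least $\beta^{-k}$ with respect to its reference law. Take
$k=K$. Since $\cG_p(R_q)\ge\varepsilon_{\rm iso}$, \eqref{eq:kl} gives
\[
\EE_p[\xi_s(R_q)\mid\cH_{s-1}]\ge\beta^{-K}\,\EE_0D_{p,q}\ge\beta^{-K}\gamma_0 .
\]
Taking $k=2$ instead, Lemma~\ref{lem:duel} shows that a duel has conditional
probability at least $\beta^{-2}\delta$, and that the same expectation is at least
$\beta^{-2}\delta\kappa$. So Lemma~\ref{lem:erm} applies with either value of
$\gamma$. Charging $\Delta_{\max}$ for $t=0$, we obtain
\[
\Regret_p(T)
\le\Delta_{\max}\Bigl(1+\sum_{t\ge1}\PP_p(\widehat R_t\in\cB)\Bigr)
\le\Delta_{\max}\Bigl(1+\int_0^\infty\min\{1,N_\gamma e^{-24c_\gamma t}\}\,dt\Bigr).
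\]
The integral equals $(1+\log N_\gamma)/(24c_\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
Take a pair $p,q$ in the infimum defining $\mathfrak d(r;\varepsilon)$, and put
$f(z,a)=\langle\lambda_{i,p},g_{q|p}(x,a)\rangle$. Under $\PP_0$ the user is
independent of $(X,A_1)$, so the quantity to be bounded is $\EE_0f(Z,A_1)^2$. On
the reference support,
\begin{equation}\label{eq:split}
|R_q-R_p-f|=|\langle\lambda_{i,q}-\lambda_{i,p},\phi_q\rangle|\le Mr .
\end{equation}
With \eqref{eq:reversal}, this gives $f(Z,A_2)-f(Z,A_1)\ge2(\Delta-Mr)\ge0$ almost
surely on $E_{p,q}$. Since $(Z,A_1)$ and $(Z,A_2)$ have the same law,
\[
4\,\EE_0f(Z,A_1)^2\ge\EE_0\bigl(f(Z,A_2)-f(Z,A_1)\bigr)^2
\ge4\delta(\Delta-Mr)^2 .\qedhere
\]
\end{proof}

\subsection{A lower bound without continuity in the action}\label{app:lower}

Nothing above depends on this subsection.

\begin{proposition}[Linear regret when the modulus vanishes]
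Suppose \ref{C1}--\ref{C2} hold, except possibly for the continuity of
$R_p(z,\cdot)$. If $\liminf_{r\downarrow0}\mathfrak d(r;\varepsilon)=0$ for some
$\varepsilon>0$, then every admissible learner satisfies
\[
\sup_{p\in\cP}\Regret_p(T)\ge\frac{\Delta\,\varepsilon}{2\Delta_{\max}}\,T
\qquad\text{for all }T\ge1 .
\]
\end{proposition}

\begin{proof}
Fix $T$. By the hypothesis and \eqref{eq:split}, there are pairs $p,q$ with
$\cG_p(R_q)\ge\varepsilon$ for which $m=\EE_0|(R_q-R_p)(Z,A_1)|$ is arbitrarily
small. Where $a_p\ne a_q$, any recommendation is wrong for at least one of the two
truths. So every score $S$ satisfies
\[
\cG_p(S)+\cG_q(S)\ge\Delta\,\PP\bigl(a_p(Z)\ne a_q(Z)\bigr)
\ge\Delta\varepsilon/\Delta_{\max}.
\]
The laws of the first $T$ rounds under $p$ and $q$, including the learner's own
randomness, differ only in the choice probabilities. Their relative entropy is
therefore $\sum_{s\le T}\EE_p\xi_s(R_q)$, which is at most $2TK\beta m$ by
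\eqref{eq:loss} and \eqref{eq:tilt}. By Pinsker's inequality their total variation
distance is at most $\sqrt{TK\beta m}$. As $0\le\cG_q\le\Delta_{\max}$,
\[
\Regret_p(T)+\Regret_q(T)
\ge T\Delta\varepsilon/\Delta_{\max}-T\Delta_{\max}\sqrt{TK\beta m}.
\]
Now let $m\to0$.
\end{proof}

This hypothesis can be met. Take one context, one user with head $1$, and $\pi_0$
uniform on $[0,1]$. Let $\psi(a)=(\mathbf 1\{a=0\},\mathbf 1\{a=1\})$, and let
$h_1,h_2$ be the coordinate maps. The two scores have margin $1$ and different
maximizers, but they agree almost everywhere. Hence $\mathfrak d(r;1)=0$ for all
$r$.

\section{Proofs for Section~\ref{sec:offline}}\label{app:offline}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
With reference slates, $\EE_p[\xi_s(S)\mid\cH_{s-1}]=\cL_p(S)-\cL_p(R_p)$. The
first claim is Lemma~\ref{lem:erm} with
$\cB=\{S\in\cF:\cG_p(S)\ge\varepsilon_0\}$. The second follows because
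$\cG_p(S)\le\Delta_{\max}\mathbf 1\{\cG_p(S)\ge\varepsilon_{\rm iso}\}$ for every
$S\in\cF$.
\end{proof}

\end{document}
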